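# Nonconvex Linear System Identification without Covering Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-order linear system identification (SysID) asks for a model with few states that explains observed inputs and outputs. Tadipatri, Haeffele, Agterberg, Ziemann and Vidal (2025) fit such a model by a nonconvex program over the system parameters. Their main theorem bounds the squared error of a global optimum by the number of parameters over the total number of samples, up to logarithms. We give a short, self-contained proof that applies one elementary lemma about random polynomials twice. It uses no nets, Lipschitz estimates or truncation. The constants are explicit, the parameters need not be bounded, and the inputs need only four moments. The error is averaged over time, as in the original proof. The printed statement omits this average, and we show that it is false without it.

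**Keywords:** System Identification, Sample Complexity, Fekete Points.

## 1. Introduction

We observe $N$ independent rollouts, each of length $T=2(L+1)$ with $L\ge1$, of the system

$$x_{t+1}=Ax_t+Bu_t,\qquad x_1=0,\qquad y_t=Cx_t+\zeta_t. \tag{LS}$$

The inputs $u_t\in\mathbb R^{n_u}$ and outputs $y_t\in\mathbb R^{n_y}$ are recorded. The noise $\zeta_t$, the state $x_t$ and the dimension of the state are unknown.

Tadipatri et al. (2025), cited below as [T+25], estimate (LS) by penalized least squares over real diagonal systems of all orders. Their main result, Theorem 3, says that a global optimum of order $n$ has squared error $\tilde{\mathcal O}(n(n_y+n_u)/(NL))$.

Their proof passes through a general risk bound for dependent data, which rests on four lemmas. It projects the data onto a ball, computes the Lipschitz constants of two empirical processes, and covers the parameter set for each of them. It then controls the bias of the projection and tunes the radius and the mesh. All of this serves to pass from one parameter value to all parameter values.

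That passage is much easier once one uses that the impulse response is a polynomial in the parameters. Each of the two bad events forces an explicit nonnegative random polynomial to be large somewhere, and the expected supremum of such a polynomial is bounded by counting monomials.

**Contributions.**

1. **A short proof.** We prove Theorem 3 of [T+25], with the same rate and the same requirement on $N$. The main tools are Cramer's rule and Markov's inequality.
2. **Fewer hypotheses.** We drop the compactness and Lipschitz assumptions, the sub-Gaussian tails of the inputs, and the restriction on the regularization weight.
3. **The correct normalization.** The printed statement loses a factor $1/T$ that is present in its proof. We restore the factor and show that it is necessary.

**Organization.** §2 sets up the program and §3 recalls its optimality certificate. §4 states the statistical results and §5 concludes. Appendices A and B contain all proofs, and Appendix C discusses related works. The proof of the main theorem, in §B.1–B.3, does not use §3.

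**Notation.** The Euclidean, Frobenius and spectral norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$. The symbol $\dagger$ is the pseudoinverse, and $\tilde{\mathcal O}$ hides constants and logarithms. A random vector $\xi$ is sub-Gaussian with proxy $s^2$ if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{s^2\|v\|^2/2}$ for all $v$.

## 2. Problem Formulation

Stack the inputs, outputs and noise of rollout $i$ into vectors $U_i\in\mathbb R^{Tn_u}$ and $Y_i,Z_i\in\mathbb R^{Tn_y}$. Then $Y_i=G^*U_i+Z_i$, where $G^*$ is the block Toeplitz impulse response of (LS). As in the analysis of [T+25], there is no feed-through term.

A parameter of order $n\ge1$ is a list $\theta=(a_j,b_j,c_j)_{j=1}^n$ with $a_j\in\mathbb R$, $b_j\in\mathbb R^{n_u}$ and $c_j\in\mathbb R^{n_y}$. Its impulse response and penalty are

$$G(\theta)=\sum_{j=1}^nP(a_j)\otimes c_jb_j^\top,\qquad \Theta(\theta)=\sum_{j=1}^n\gamma(a_j)\|b_j\|\|c_j\|.$$

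Here $\gamma(a)=\sum_{t=0}^La^{2t}$, and $P(a)$ is the $T\times T$ matrix whose $(t,t')$ entry is $a^{t-t'-1}$ for $t>t'$ and zero otherwise. For $\lambda\ge0$, the program of [T+25] is

$$\min_{n,\theta}\ J(\theta):=\frac1{2NT}\sum_{i=1}^N\|Y_i-G(\theta)U_i\|^2+\lambda\Theta(\theta). \tag{P2}$$

Let $\mathcal F$ be any fixed set of parameters, possibly of many orders, and put

$$\Omega(G^*)=\inf\{\Theta(\theta):\theta\in\mathcal F,\ G(\theta)=G^*\}.$$

The choice in [T+25] is the class $\mathcal F_B$ of parameters of all orders with $|a_j|\le B_a$, $\|b_j\|\le B_b$ and $\|c_j\|\le B_c$.

Write $\tilde\Sigma=\mathbb E[U_1U_1^\top]$, which may be singular. For independent centered inputs with covariance $\Sigma_U$, it equals $I_T\otimes\Sigma_U$. The mean squared prediction error per time step is

$$\operatorname{err}(\theta)=\frac1T\,\big\|(G(\theta)-G^*)\tilde\Sigma^{1/2}\big\|_F^2 .$$

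## 3. Optimality certificate of the nonconvex program

The following certificate is Theorem 1 of [T+25]. We need it only for the example in Proposition 2. Given $\lambda>0$ and a parameter $\hat\theta$, define

$$\ell(G)=\frac1{NT}\sum_{i=1}^N\langle Y_i-G(\hat\theta)U_i,\,GU_i\rangle,\qquad \mathsf{Polar}=\sup_{a\in\mathbb R,\ \|b\|=\|c\|=1}\frac{\ell(P(a)\otimes cb^\top)}{\lambda\gamma(a)} .$$

**Proposition 1.** *Let $\hat\theta$ be a stationary point of (P2). If $\mathsf{Polar}\le1$, then $\hat\theta$ is a global optimum. Otherwise, take any $(a,b,c)$ whose ratio above exceeds one. Appending $(a,\tau b,\tau c)$ to $\hat\theta$ lowers $J$ for all small $\tau>0$.*

## 4. Statistical error rate and sample complexity

We make two assumptions, one on the noise and one on the inputs.

**Assumption 1 (Data model).** *The rollouts are i.i.d. Conditionally on $(U_1,\dots,U_N)$, the vector $Z=(Z_1,\dots,Z_N)$ is sub-Gaussian with proxy $s^2=\sigma^2/n_y$.*

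This holds in the open-loop data model of [T+25, Assumption 1]. There each input is an independent draw, and $\zeta_t$ is sub-Gaussian given $u_{1:t}$ and the earlier noise. Later inputs are independent of all these variables, so conditioning on them changes nothing, and the tower rule gives the bound for $Z$. The original proof also conditions on all inputs, since its regressor at each time contains the whole input sequence [T+25, §B.1].

**Assumption 2 (Fourth moments).** *For some $\kappa\ge1$, every $\Delta=G(\theta)-G^*$ with $\theta\in\mathcal F$ satisfies $\mathbb E\|\Delta U_1\|^4\le\kappa^2\big(\mathbb E\|\Delta U_1\|^2\big)^2$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\Omega(G^*)<\infty$. Fix $\delta\in(0,1]$ and put*

$$q_n=\big\lceil\,3n(n_y+n_u)\ln(4NT)+\ln(1/\delta)\,\big\rceil .$$

*With probability at least $1-\delta$, the following holds for every $\lambda\ge0$. If $\hat\theta$ minimizes $J$ over $\mathcal F$ and its order $n$ satisfies $N\ge8\kappa^2q_n$, then*

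$$\operatorname{err}(\hat\theta)\le\frac{16\,\sigma^2q_n}{n_y\,NT}+8\lambda\,\Omega(G^*).$$

The statement in [T+25] uses a condition number in place of $\kappa$. Let $\mathsf{cond}$ be the least number in $[1,\infty]$ such that the $t$-th output block satisfies

$$\big(\mathbb E\|[G(\theta)U_1]_t\|^4\big)^{1/2}\le\mathsf{cond}\cdot\mathbb E\|[G(\theta)U_1]_t\|^2\qquad\text{for all }\theta\in\mathcal F_B,\ t\le T.$$

**Corollary 1 (Theorem 3 of [T+25], normalized).** *Let Assumption 1 hold, let $NL\ge2$ and $\lambda>0$, and put $r_n=n(n_y+n_u)+\ln(1/\delta)$. With probability at least $1-\delta$, every global optimum $\hat\theta\in\mathcal F_B$ of (P2) whose order $n$ satisfies*

$$N/\ln(NL)\ge128\,\mathsf{cond}^2\,r_n$$

*obeys*

$$\operatorname{err}(\hat\theta)\le\frac{128\,\sigma^2\ln(NL)}{n_y}\cdot\frac{r_n}{NL}+8\lambda\,\Omega(G^*).$$

*In particular, if $\lambda\le\tilde{\mathcal O}(r_n/(NL))$, then*

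$$\operatorname{err}(\hat\theta)\le\tilde{\mathcal O}\!\left(\big(\sigma^2+\Omega(G^*)\big)\,\frac{n(n_y+n_u)+\ln(1/\delta)}{NL}\right). \tag{1}$$

**Remarks.** As in [T+25], $n$ is the order of the estimate. One event covers all orders, so $n$ may depend on the data. The bounds $B_a,B_b,B_c$ do not enter the constants or the logarithms, and unstable poles are allowed.

The proof of Theorem 1 uses only two facts about the model: $\Theta\ge0$, and $G(\theta)$ has degree less than $T$ in each of its $n(n_y+n_u+1)$ variables. The theorem therefore holds unchanged if $\operatorname{diag}(a)$ is replaced by the companion matrix with coefficients $a$, with any nonnegative penalty. This admits complex poles and Jordan blocks.

**Normalization.** Equation (17) of [T+25] prints (1) with $T\cdot\operatorname{err}(\hat\theta)$ on the left. Its proof bounds $\operatorname{err}(\hat\theta)$. The factor disappears in [T+25, §B.1], where $\frac1T\sum_tE_t^\top E_t$, with $E_t$ the selector of the $t$-th output block, is evaluated as $I$ instead of $I/T$. The experiments in [T+25] also divide the squared error by $T$. The next result shows that the factor cannot be left out.

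**Proposition 2.** *Let $n_y=n_u=1$, and let the inputs be independent uniform signs, so that $\tilde\Sigma=I$.*

1. *Take $\sigma=0$, $\lambda=1/(NL)$, $G^*=\frac\lambda2P(0)$, $B_a=0$ and $B_b=B_c=1$. Then $\mathsf{cond}=1$, the order-one parameter $\hat\theta=(0,0,0)$ is always a global optimum of (P2), and*
$$\|G(\hat\theta)-G^*\|_F^2\ge L\cdot\frac{\Omega(G^*)}{NL}>0.$$
2. *Take independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$, and let $\beta=\sigma/(2\sqrt{N(T-1)})$. For every estimator $\hat G$, one of the two systems $G^*=\pm\beta P(0)$ gives $\|\hat G-G^*\|_F^2\ge\sigma^2/(4N)$ with probability at least $1/4$.*

In part 1, the order-one class satisfies the Lipschitz condition of [T+25, Assumption 3] with constant one. Taking $\delta=1/2$ and $N=L\to\infty$ meets the requirement on $N$ and contradicts the printed bound. Part 2 shows that the noise term needs the factor too, whatever the estimator.

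**Comparison with existing works.** The proof in [T+25] is the only earlier proof we know. Table 1 sets the two side by side.

| | [T+25] | This paper |
|---|---|---|
| Uniformity in $\theta$ | projection of the data, two Lipschitz estimates, two nets | one lemma, used twice |
| Parameter class | bounded and Lipschitz | arbitrary |
| Inputs | sub-Gaussian, with a fourth-moment ratio | fourth-moment ratio |
| Imported concentration bounds | a lower-tail lemma | none |
| Constants | unspecified | explicit and absolute |

*Table 1: Ingredients of the two proofs of (1).*

**Proof Strategy.** Least squares needs two estimates, uniformly in $\Delta=G(\theta)-G^*$. The empirical energy $\sum_i\|\Delta U_i\|^2$ must be at least half its mean, and the noise must correlate weakly with $(\Delta U_i)_i$. For a single $\Delta$, each follows from Markov's inequality applied to an exponential. We replace the first exponential by a product of quadratic Taylor polynomials and the second by an even power. Lemma B.1 then makes both estimates uniform, at the cost of a factor $(4NT)^{2n(n_y+n_u)}$ in the failure probability.

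## 5. Conclusions

The error rate of (P2) follows from a count of monomials and two elementary moment computations. The argument does not depend on the size of the parameters or on stability, and it also covers systems in companion form. For those systems we prove only the statistical bound, since Proposition 1 relies on the diagonal structure.

## References

- J. M. Altschuler and P. A. Parrilo. Kernel approximation on algebraic varieties. arXiv:2106.02755, 2021.
- F. Bach. Convex relaxations of structured matrix factorizations. arXiv:1309.3117, 2013.
- A. Barvinok. Estimating maximum by moments for functions on orbits. arXiv:math/0201020, 2002.
- B. D. Haeffele and R. Vidal. Global optimality in neural network training. *CVPR*, 2017.
- H. Lee. Improved rates for prediction and identification of partially observed linear dynamical systems. *ALT*, 2022.
- A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4(1), Article 15, 2003.
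- S. Mendelson. Learning without concentration. *COLT*, 2014.
- E. Shekhtman, Y. Zhou, I. Ziemann, N. Matni and S. Tu. Nearly instance-optimal parameter recovery from many trajectories via Hellinger localization. arXiv:2510.06434, 2025.
- Y. Sun, S. Oymak and M. Fazel. Finite sample identification of low-order LTI systems via nuclear norm regularization. *IEEE Open J. Control Systems* 1, 2022.
- [T+25] U. K. R. Tadipatri, B. D. Haeffele, J. Agterberg, I. Ziemann and R. Vidal. Nonconvex linear system identification with minimal state representation. *L4DC*, 2025. arXiv:2504.18791.
- Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116, 2023.
- Y. Zhang and J. Kileel. Norming sets for tensor and polynomial sketching. arXiv:2506.05174, 2025.
- I. Ziemann and S. Tu. Learning with little mixing. *NeurIPS*, 2022. arXiv:2206.08269.

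## Appendix A. Proof for the optimality certificate

**Proof of Proposition 1.** Multiply every $\hat c_j$ by $t$ and differentiate $J$ at $t=1$. Stationarity gives $\ell(G(\hat\theta))=\lambda\Theta(\hat\theta)$. Expanding the square then shows that, for every $\theta$,

$$J(\theta)-J(\hat\theta)=\frac1{2NT}\sum_i\|(G(\theta)-G(\hat\theta))U_i\|^2+\big[\lambda\Theta(\theta)-\ell(G(\theta))\big].$$

The bracket is a sum over the triples of $\theta$. If $\mathsf{Polar}\le1$, each summand is nonnegative, so $\hat\theta$ is optimal. If $\theta$ is $\hat\theta$ with $(a,\tau b,\tau c)$ appended, the right side equals

$$\tau^2\big[\lambda\gamma(a)-\ell(P(a)\otimes cb^\top)\big]+O(\tau^4).$$

When the ratio of $(a,b,c)$ exceeds one, this is negative for small $\tau>0$. ∎

## Appendix B. Proofs for statistical bounds

### B.1 A union bound for polynomials

**Lemma B.1.** *Let $F:\mathbb R^k\to\mathbb R^M$ be a polynomial map of degree less than $T$ in each variable. Let $X$ be a nonempty set of unit vectors of the form $F(\theta)/\|F(\theta)\|$. If $p$ is a random nonnegative polynomial on $\mathbb R^M$ of total degree at most $m$, where $m\ge1$, then*

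$$\mathbb E\sup_{x\in X}p(x)\le(mT)^{k+1}\sup_{x\in X}\mathbb E\,p(x).$$

**Proof.** Let $V$ be the space of polynomials of degree at most $m$, restricted to the compact closure $\bar X$. Every point of $X$ has the form $\rho F(\theta)$ with $\rho\in\mathbb R$. Hence the restriction of a polynomial $f$ to $X$, and by continuity to $\bar X$, is determined linearly by the polynomial $f(\rho F(\theta))$. The latter has degree less than $mT$ in each of its $k+1$ variables. Therefore $d:=\dim V\le(mT)^{k+1}$.

Take a basis $f_1,\dots,f_d$ of $V$. The vectors $v(x)=(f_1(x),\dots,f_d(x))$, $x\in\bar X$, span $\mathbb R^d$. Choose $x_1,\dots,x_d\in\bar X$ to maximize $|\det(v(x_1),\dots,v(x_d))|$. By Cramer's rule and maximality, every $x\in X$ satisfies $v(x)=\sum_j\alpha_jv(x_j)$ with all $|\alpha_j|\le1$. Thus

$$p(x)=\sum_j\alpha_j\,p(x_j)\le\sum_jp(x_j).$$

The points $x_j$ are not random. Each is a limit of points of $X$, so $\mathbb Ep(x_j)\le\sup_{x\in X}\mathbb Ep(x)$ by Fatou's lemma. Taking the supremum over $x$ and then expectations proves the claim. ∎

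### B.2 Proof of Theorem 1

Fix an order $n$ with $N\ge8\kappa^2q_n$, and let $\mathcal F_n$ be the parameters of order $n$ in $\mathcal F$. Write

$$q=q_n,\qquad w=n(n_y+n_u),\qquad D=(4NT)^{2w},\qquad \Delta_\theta=G(\theta)-G^*,\qquad S_\theta=\Big(\sum_{i=1}^N\|\Delta_\theta U_i\|^2\Big)^{1/2}.$$

The entries of $\Delta_\theta$ have degree less than $T$ in each of $k=w+n$ variables, and $k+1\le2w$. So for $m\le4N$, the factor in Lemma B.1 is at most $D$. The events below are measurable, because by continuity they can be tested on a countable dense subset of $\mathcal F_n$. In Steps 1 and 2 there is nothing to prove if $X$ is empty.

**Step 1 (Inputs).** *Except with probability $De^{-q}$,*

$$S_\theta^2\ge\frac N2\,\|\Delta_\theta\tilde\Sigma^{1/2}\|_F^2\qquad\text{for all }\theta\in\mathcal F_n. \tag{B.1}$$

Take $F(\theta)=\Delta_\theta\tilde\Sigma^{1/2}$, and let $X$ consist of its nonzero values on $\mathcal F_n$, scaled to unit Frobenius norm. Define the quadratic forms $Q_i(x)=\|x\,(\tilde\Sigma^{1/2})^\dagger U_i\|^2$. Almost surely $U_i$ lies in the range of $\tilde\Sigma$, so at the point $x\in X$ given by $\theta$,

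$$Q_i(x)=\frac{\|\Delta_\theta U_i\|^2}{\|\Delta_\theta\tilde\Sigma^{1/2}\|_F^2},\qquad \mathbb EQ_i(x)=1,\qquad \mathbb EQ_i(x)^2\le\kappa^2 .$$

Put $\eta=1/(2\kappa^2)$ and consider the following polynomial of degree at most $4N$:

$$p(x)=\prod_{i=1}^N\Big(1-\eta Q_i(x)+\tfrac12\eta^2Q_i(x)^2\Big)\ \ge\ \exp\Big(-\eta\sum_{i=1}^NQ_i(x)\Big).$$

The inequality holds because $e^{-y}\le1-y+y^2/2$ for $y\ge0$. By independence, for every $x\in X$,

$$\mathbb Ep(x)\le\big(1-\eta+\tfrac12\eta^2\kappa^2\big)^N\le e^{-3\eta N/4}.$$

If (B.1) fails, then $\sup_Xp>e^{-\eta N/2}$. By Lemma B.1 and Markov's inequality, this has probability at most $De^{-\eta N/4}=De^{-N/(8\kappa^2)}\le De^{-q}$.

**Step 2 (Noise).** *Except with probability $2De^{-q}$,*

$$\sum_{i=1}^N\langle Z_i,\Delta_\theta U_i\rangle\le s\sqrt{2q}\;S_\theta\qquad\text{for all }\theta\in\mathcal F_n. \tag{B.2}$$

If $s=0$, then $Z=0$ almost surely, so assume $s>0$. Condition on the inputs. Take $F(\theta)=(\Delta_\theta U_i)_{i\le N}$, which has norm $S_\theta$, and let $X$ consist of its normalized nonzero values on $\mathcal F_n$. Consider

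$$p(x)=\left(\frac{\langle Z,x\rangle}{s\sqrt{2q}}\right)^{2q},$$

which has degree at most $2q\le4N$. Since $|y|\le e^{|y|-1}$, Assumption 1 gives, for every unit vector $x$,

$$\mathbb Ep(x)\le e^{-2q}\,\mathbb E\,e^{\sqrt{2q}\,|\langle Z,x\rangle|/s}\le e^{-2q}\cdot2e^{q}=2e^{-q}.$$

If (B.2) fails, then $\sup_Xp>1$. By Lemma B.1 and Markov's inequality, this has conditional probability at most $2De^{-q}$. Now average over the inputs.

**Step 3 (Optimality).** Since $w\ge2n$, the two failure probabilities add up to at most

$$3De^{-q}\le3\delta(4NT)^{-w}\le2^{-n}\delta .$$

Summing over $n$, with probability at least $1-\delta$ both (B.1) and (B.2) hold for every order with $N\ge8\kappa^2q_n$.

On this event, let $\hat\theta$ be as in the theorem and write $S=S_{\hat\theta}$. We have $J(\hat\theta)\le J(\theta^*)$ for every $\theta^*\in\mathcal F$ with $G(\theta^*)=G^*$. Expand the square, drop $\Theta(\hat\theta)\ge0$, and take the infimum over $\theta^*$. This gives

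$$S^2\le2\sum_i\langle Z_i,\Delta_{\hat\theta}U_i\rangle+2NT\lambda\,\Omega(G^*).$$

By (B.2), the first term on the right is at most $2s\sqrt{2q}\,S\le\frac12S^2+4qs^2$. Hence $S^2\le8qs^2+4NT\lambda\,\Omega(G^*)$, and (B.1) yields

$$\operatorname{err}(\hat\theta)\le\frac{2S^2}{NT}\le\frac{16\,qs^2}{NT}+8\lambda\,\Omega(G^*).\qquad∎$$

### B.3 Proof of Corollary 1

We may assume that $\Omega(G^*)$ and $\mathsf{cond}$ are finite, since otherwise the claim is vacuous. Then $G^*=G(\theta^*)$ for some $\theta^*\in\mathcal F_B$. For $\theta\in\mathcal F_B$, append to $\theta$ the triples $(a_j^*,b_j^*,-c_j^*)$. The result lies in $\mathcal F_B$ and has impulse response $\Delta=G(\theta)-G^*$. By Minkowski's inequality,

$$\big(\mathbb E\|\Delta U_1\|^4\big)^{1/2}\le\sum_{t=1}^T\big(\mathbb E\|[\Delta U_1]_t\|^4\big)^{1/2}\le\mathsf{cond}\cdot\mathbb E\|\Delta U_1\|^2 .$$

So Assumption 2 holds with $\kappa=\mathsf{cond}$. Next, $4NT\le16NL\le(NL)^5$, which gives $q_n\le16\,r_n\ln(NL)$. A global optimum that lies in $\mathcal F_B$ minimizes $J$ over $\mathcal F_B$. Apply Theorem 1 and use $T\ge2L$. ∎

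### B.4 Proof of Proposition 2

**Part 1.** The matrix $P(0)$ is the one-step delay. Every output block of a system in $\mathcal F_B$ is therefore a multiple of one sign, so $\mathsf{cond}=1$. Also $\Omega(G^*)=\lambda/2$.

The point $\hat\theta=(0,0,0)$ is stationary. From $2|a|^{2t+1}\le a^{2t}+a^{2t+2}$ we get $\|P(a)\|_2\le\sum_{t=0}^{2L}|a|^t\le2\gamma(a)$. Since $\|U_i\|^2=T$ and $\|P(0)\|_2=1$,

$$|\ell(P(a))|\le\frac\lambda2\,\|P(a)\|_2\le\lambda\gamma(a).$$

Thus $\mathsf{Polar}\le1$, and $\hat\theta$ is a global optimum by Proposition 1. Its squared Frobenius error is $(2L+1)\lambda^2/4\ge L\lambda\,\Omega(G^*)$.

**Part 2.** The two systems are at Frobenius distance $\sigma/\sqrt N$. The Kullback–Leibler divergence between their data laws is $N(T-1)(2\beta)^2/(2\sigma^2)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The open balls of radius $\sigma/(2\sqrt N)$ around the two systems are disjoint. So the two probabilities that $\hat G$ misses the correct ball sum to at least $1/2$. ∎

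## Appendix C. Related works

**Statistical Analysis.** Rates for low-order SysID through the Hankel matrix appear in Sun et al. (2022) and Lee (2022). The program (P2) and the rate (1) are due to [T+25]. Our division into a lower isometry, a noise bound and an optimality step is the standard one. It is used by Mendelson (2014), Ziemann and Tu (2022) and [T+25]. The main theorem of Ziemann and Tu concerns bounded classes and uses sup-norm nets. Shekhtman et al. (2025) treat maximum likelihood over many trajectories, which requires a model for the law of the data.

**Norming Sets.** The maximal determinant argument in Lemma B.1 is the classical construction of Fekete points, which also underlies Auerbach's lemma. Altschuler and Parrilo (2021, §4.1) combine it with a dimension count and use the resulting norming sets in place of nets. Bounding a maximum by a high moment and a dimension, as in Step 2, appears in Barvinok (2002).

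The closest work in method is Zhang and Kileel (2025), who apply norming sets to normalized polynomial images in sketching. Their Theorem 2.7 assumes two-sided concentration at each point, which four moments do not supply at the rate needed here. Their Theorem 3.2 concerns a median of bounded sketches. The covering bounds of Zhang and Kileel (2023) offer another route to uniformity, but leave a discretization error to control.

**Lower Tails.** For a single sum of nonnegative variables, the use of $e^{-y}\le1-y+y^2/2$ is standard; see Maurer (2003). Step 1 keeps the product of these majorants as one polynomial and applies the Fekete bound to it, which is what removes the need for truncation. We have not seen this combination elsewhere.

**Nonconvex Relaxations.** The argument in Appendix A is the polar certificate of Bach (2013) and Haeffele and Vidal (2017), written out for the square loss. We claim no novelty for it.
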